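\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{A Short Proof of the Trapping Set Enumerator Formula for the
Accumulate Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average number of trapping sets in a repeat multiple accumulate code
ensemble is determined by the input-output trapping set enumerator of the
terminated binary accumulator. Koller, Graell i Amat, Kliewer, and Costello
expressed this enumerator as a double sum by classifying the error events of
an extended trellis. In this paper, we prove their formula, for all block
lengths and weights, by a direct count that needs no trellis. Once the output
word is fixed, the admissible input words form the intersection of two Hamming
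spheres. This gives the enumerator as a single sum, and the known formula
follows by splitting one binomial coefficient. In the interior of the feasible
range of normalized weights, the single sum also reduces the asymptotic
enumerator of the accumulator to the solution of a cubic equation.
\end{abstract}

\section{Introduction}

The error floor of an iteratively decoded code is often caused by small
subgraphs that do not correspond to codewords. Such subgraphs were studied as
near codewords in \cite{mac03} and as trapping sets in \cite{ric03}. An $(a,b)$
trapping set consists of $a$ variable nodes such that exactly $b$ check nodes,
called \textit{unsatisfied}, have an odd number of neighbors among them.
Ensemble averages of the number of these sets were obtained in \cite{Mil07} for
unstructured low-density parity-check codes and in \cite{AsRD07} for protograph
codes.

Repeat multiple accumulate (RMA) codes were treated by Koller, Graell i Amat,
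Kliewer, and Costello \cite{KGKC09}. Their main result
\cite[Theorem~1]{KGKC09} is a closed form for the input-output trapping set
enumerator (IOTSE) of the terminated accumulator. Its proof represents trapping
sets as paths in a trellis with eight edges per section, separates two types of
error events, quotes a count of error events from \cite{div98}, and then
distributes the input weight over three classes of transitions. An extended
trellis is also used for stopping sets in \cite{GR09}. We know of no other
proof of the formula, although we have not been able to consult the later
dissertation \cite{Kol12}.

In this paper we give a shorter, self-contained proof. It rests on one
observation: the number of unsatisfied checks is the Hamming distance between
the input word and the input that would actually produce the given output word.
For a fixed output, we therefore only have to count the words of given weight
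at a given distance from a fixed word. The structure of the accumulator plays
no role in this count, and one of the two summations in \cite{KGKC09}
disappears.

The two counts that we use are classical, and we prove both. The first is the
enumeration of binary words by runs \cite{Mood40}, which underlies the
input-output weight enumerator (IOWE) of the accumulator \cite{div98} and also
enters the proof in \cite{KGKC09}. The second is the intersection number of the
Hamming scheme \cite[Ch.~21]{MS77}. Two earlier ideas are closely related to
our observation. In \cite{AsRD07}, trapping sets are turned into codewords by
attaching an auxiliary bit to every check, and in \cite{ADY07} a punctured
accumulator is analyzed as a parity-check code followed by an ordinary
accumulator. Our contribution is the resulting proof and the single-sum formula
that it yields.

\section{Trapping set enumerators for RMA code ensembles}
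\label{sec:setting}

All words are binary and are added modulo two, and $|\cdot|$ denotes the
Hamming weight. The accumulator with generator $g(D)=1/(1+D)$ and block length
$N$ has input $\bv=[v_1,\ldots,v_N]$ and output $\bx=[x_1,\ldots,x_N]$. It
starts and ends in the zero state, so that
\begin{equation}\label{eq:term}
x_0=x_N=0.
\end{equation}
The $k$th check node of its factor graph, $1\le k\le N$, joins $v_k$,
$x_{k-1}$, and $x_k$.

We identify a set of variable nodes with its pair of indicator words
$(\bv,\bx)$, subject to \eqref{eq:term}, and define $\by=\by(\bx)$ by
\begin{equation}\label{eq:y}
y_k=x_{k-1}+x_k,\qquad 1\le k\le N.
\end{equation}
The $k$th check is unsatisfied exactly when $v_k\ne y_k$. Hence the IOTSE,
i.e., the number of sets with $a^i$ input nodes, $a^o$ output nodes, and $b$
unsatisfied checks, is
\begin{equation}\label{eq:def}
A_{a^i,a^o,b}=\#\{(\bv,\bx): |\bv|=a^i,\ |\bx|=a^o,\ |\bv+\by|=b\}.
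\end{equation}
This is the quantity computed in \cite{KGKC09}, where the eight trellis edges
are the eight values of $(v_k,x_{k-1},x_k)$.

To see where \eqref{eq:def} is needed, let $K$ information bits be repeated $q$
times and passed through two accumulators of length $N=qK$, each preceded by an
independent uniform interleaver \cite{BDMP98}. Such an interleaver maps a word
of weight $h$ to each word of that weight with probability $1/\binom{N}{h}$.
The average number of $(a,b)$ trapping sets is therefore
\cite[Eq.~(1)]{KGKC09}
\begin{equation}\label{eq:ens}
\bar A_{a,b}=\sum_{\substack{w+a^o_1+a^o_2=a\\ b_1+b_2=b}}
\binom{K}{w}\,
\frac{A_{qw,a^o_1,b_1}}{\binom{N}{qw}}\,
\frac{A_{a^o_1,a^o_2,b_2}}{\binom{N}{a^o_1}},
\end{equation}
and every further accumulator contributes one more such fraction. It remains to
evaluate \eqref{eq:def}.

\section{Input-output trapping set enumerator of the accumulator}
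\label{sec:main}

We take $\binom{p}{k}=0$ unless $k$ is an integer with $0\le k\le p$, with the
single exception $\binom{-1}{-1}=1$. Then $\binom{h-1}{m-1}$ is the number of
ways to write $h$ as an ordered sum of $m$ positive integers, for all
$h,m\ge0$. The exception matters only for $a^o=0$.

\begin{thm}\label{thm:main}
Let $N\ge1$ and $0\le a^i,a^o,b\le N$ be integers, and put
\[
s=\frac{a^i+b}{2},\qquad d=\frac{a^i-b}{2}.
\]
The IOTSE of the terminated accumulator of length $N$ is zero if $a^i+b$ is
odd. Otherwise,
\begin{equation}\label{eq:single}
\begin{split}
A_{a^i,a^o,b}=\sum_m&\binom{N-a^o}{m}\binom{a^o-1}{m-1}\\
&\cdot\binom{2m}{d+m}\binom{N-2m}{s-m},
\end{split}
\end{equation}
and, in the form of \cite[Theorem~1]{KGKC09},
\begin{equation}\label{eq:double}
\begin{split}
A_{a^i,a^o,b}=\sum_m\sum_n&\binom{N-a^o}{m}\binom{a^o-1}{m-1}
\binom{2m}{d+m}\\
&\cdot\binom{N-a^o-m}{n}\binom{a^o-m}{s-m-n},
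\end{split}
\end{equation}
where the integers $m$ and $n$ range over
\begin{equation}\label{eq:range}
\begin{split}
|d|&\le m\le\min\{a^o,N-a^o\},\\
s-a^o&\le n\le N-a^o-m.
\end{split}
\end{equation}
\end{thm}

\begin{proof}
We choose $\bx$ first and $\bv$ second.

Since $x_N=0$, a word $\bx$ of weight $a^o$ splits uniquely into $N-a^o$ blocks
$1^r0$ with $r\ge0$. To obtain $m$ runs of ones, we select the $m$ blocks with
$r>0$ and divide the $a^o$ ones among them, in
\[
\binom{N-a^o}{m}\binom{a^o-1}{m-1}
\]
ways. By \eqref{eq:term}, each run is entered once and left once, so
$|\by|=2m$.

If $\bv$ has $j$ ones inside the support of $\by$ and $\ell$ ones outside it,
then $|\bv|=j+\ell$ and $|\bv+\by|=2m-j+\ell$. These equal $a^i$ and $b$
exactly when $j=d+m$ and $\ell=s-m$. Thus there are
\[
\binom{2m}{d+m}\binom{N-2m}{s-m}
\]
choices of $\bv$, and none if $a^i+b$ is odd.

Multiplying and summing over $m$ gives \eqref{eq:single}. Splitting the $N-2m$
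elements of the last binomial coefficient into groups of sizes $N-a^o-m$ and
$a^o-m$, with $n$ chosen from the first group (Vandermonde's identity), gives
\eqref{eq:double}. Every term outside \eqref{eq:range} has a zero factor.
\end{proof}

The proof explains why the second summation is unnecessary. In \cite{KGKC09},
$n$ is the number of length-one error events, and it arises because the
transitions $0\to0$ and $1\to1$ are counted separately. A check node sees only
$x_{k-1}+x_k$ and cannot tell these transitions apart. Treating them together
removes the two types of error events and the accounting of the weight carried
by each.

\begin{cor}\label{cor:iowe}
For even $a^i$, we recover the IOWE of \cite{div98},
\[
A_{a^i,a^o,0}=\binom{N-a^o}{a^i/2}\binom{a^o-1}{a^i/2-1}.
\]
\end{cor}
\begin{proof}
Here $s=d=a^i/2$. Only $m=a^i/2$ can contribute to \eqref{eq:single}, and its
last two factors equal one.
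\end{proof}

The count of $\bv$ used nothing about $\by$ except its weight. It therefore
applies to other encoders as well, for example to $1/p(D)$ with $p(0)=1$ when
the checks are $v(D)=p(D)x(D) \bmod D^N$.

\begin{cor}\label{cor:general}
Let $\mathcal X$ be any finite set of binary output words, and let the $N$
checks be $v_k=y_k(\bx)$ for any map $\by:\mathcal X\to\{0,1\}^N$. Let
$B_{w,h}$ be the number of $\bx\in\mathcal X$ with $|\by(\bx)|=w$ and
$|\bx|=h$. Then the enumerator \eqref{eq:def}, taken over $\bx\in\mathcal X$,
equals
\[
\sum_{w=0}^{N}B_{w,a^o}\binom{w}{d+w/2}\binom{N-w}{s-w/2}.
\]
\end{cor}
\begin{proof}
Count $\bv$ as in Theorem~\ref{thm:main}, with $w$ in place of $2m$.
\end{proof}

\section{Asymptotic trapping set enumerator}

In \cite[Eq.~(10)]{KGKC09}, the growth rate of the IOTSE is given as a supremum
over two variables. Formula \eqref{eq:single} leaves only one, and its optimal
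value can be identified. Let $\HH$ be the binary entropy function in nats. For
normalized weights $\alpha^i,\alpha^o,\beta\in[0,1]$, put
\begin{gather*}
\sigma=\frac{\alpha^i+\beta}{2},\qquad \delta=\frac{\alpha^i-\beta}{2},\\
\rho=1-2\alpha^o,\qquad \tau=1-2\sigma,\\
M=\min\{\alpha^o,1-\alpha^o,\sigma,1-\sigma\}.
\end{gather*}
For $|\delta|\le\mu\le M$, define
\begin{equation*}
\begin{split}
F(\mu)={}&(1-\alpha^o)\HH\Big(\frac{\mu}{1-\alpha^o}\Big)
+\alpha^o\HH\Big(\frac{\mu}{\alpha^o}\Big)\\
&+2\mu\HH\Big(\frac{\delta+\mu}{2\mu}\Big)
+(1-2\mu)\HH\Big(\frac{\sigma-\mu}{1-2\mu}\Big),
\end{split}
\end{equation*}
where a term with a zero prefactor is zero.

\begin{cor}\label{cor:asym}
Let $N\to\infty$ with $a^i+b$ even and
$(a^i,a^o,b)/N\to(\alpha^i,\alpha^o,\beta)$, and assume that $|\delta|<M$.
Then, for the terminated accumulator,
\[
\lim_{N\to\infty}\frac{\ln A_{a^i,a^o,b}}{N}=F\Big(\frac{1-t}{2}\Big),
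\]
where $t$ is the unique root in $(1-2M,\,1-2|\delta|)$ of
\begin{equation}\label{eq:cubic}
2t^3-(1+\rho^2+\tau^2-4\delta^2)\,t^2+\rho^2\tau^2=0.
\end{equation}
\end{cor}

\begin{proof}
For large $N$, the nonzero terms of \eqref{eq:single} are those with
\[
\max\{1,|d|\}\le m\le\min\{a^o,N-a^o,s,N-s\},
\]
and there are at most $N$ of them. We have
$\binom{a^o-1}{m-1}=\frac{m}{a^o}\binom{a^o}{m}$, and
$\ln\binom{p}{k}=p\HH(k/p)+O(\ln N)$ uniformly for $0\le k\le p\le N$. The
function $F$ is jointly continuous in $\mu$ and its parameters on their compact
domain, and every $\mu\in(|\delta|,M)$ is a limit of admissible values $m/N$.
Hence the limit exists and is the maximum of $F$ on $[|\delta|,M]$.

Writing $t=1-2\mu$, we find for $|\delta|<\mu<M$ that
\begin{equation*}
\begin{split}
e^{F'(\mu)}&=\frac{4(\alpha^o-\mu)(1-\alpha^o-\mu)(\sigma-\mu)(1-\sigma-\mu)}
{(\mu^2-\delta^2)(1-2\mu)^2}\\
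&=\frac{(t^2-\rho^2)(1-\tau^2/t^2)}{(1-t)^2-4\delta^2}.
\end{split}
\end{equation*}
As $t$ increases from $1-2M=\max\{|\rho|,|\tau|\}$ to $1-2|\delta|$, the
numerator increases strictly from zero and the denominator decreases strictly
to zero. The ratio thus increases from $0$ to $\infty$, and $F$ is maximized at
the unique point where the ratio is one. Clearing denominators in this
equation, the terms $t^4$ cancel and \eqref{eq:cubic} remains.
\end{proof}

If $|\delta|>M$, then \eqref{eq:single} vanishes for large $N$. The boundary
$|\delta|=M$ is not covered by Corollary~\ref{cor:asym}, but the exact formula
\eqref{eq:single} still applies there.

\section{Numerical example}

Let $N=6$ and $a^i=b=2$, so that $s=2$ and $d=0$. The terms of
\eqref{eq:single} are listed in Table~\ref{tab:ex}. Their total can be checked
independently. Any choice of two input nodes and two unsatisfied checks
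determines $\by$, and hence exactly one $\bx$ with $x_0=0$. This word satisfies
$x_6=0$ because $|\by|$ is even. The total must therefore be
$\binom{6}{2}^2=225$, in agreement with the last row.

\begin{table}[t]
\caption{Terms of \eqref{eq:single} for $N=6$ and $a^i=b=2$.}
\label{tab:ex}
\centering
\begin{tabular}{c|ccccccc}
$a^o$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
$m=0$ & 15 & 0 & 0 & 0 & 0 & 0 & 0\\
$m=1$ & 0 & 40 & 32 & 24 & 16 & 8 & 0\\
$m=2$ & 0 & 0 & 36 & 36 & 18 & 0 & 0\\ \hline
$A_{2,a^o,2}$ & 15 & 40 & 68 & 60 & 34 & 8 & 0
\end{tabular}
\end{table}

The entry $A_{2,2,2}=68$ has the prime factor $17$. Consequently, the remaining
sum cannot in general be replaced by a product or quotient of binomial
coefficients with upper entries at most $2N$.

\section{Conclusions}

We have derived the trapping set enumerator of the terminated accumulator from
two elementary counts, one for the output word and one for the input word. The
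argument proves the formula of \cite{KGKC09} for all parameters and shortens it
to a single sum, which can be used directly in \eqref{eq:ens}. It also shows
that, whenever each check equates one input bit to a function of the output
word, the IOTSE is determined by the ordinary input-output weight enumerator.
These results concern the number of trapping sets only. They do not address how
likely a decoder is to fail on a given set.

\end{document}
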